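\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Fixation probabilities for the Moran process with many zero-determinant strategies: a generic zero-one law in the presence of defectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the large population limit of the fixation probabilities for the Moran process with any finite number of zero-determinant strategies for a repeated game, at fixed intensity of selection. We assume that the strategies are in general position and that the one with the lowest baseline pay-off has negative slope. This covers almost every finite set of reactive strategies for the donation game, once ``always defect'' (ALLD) is added to it. Apart from explicit ties, and for all positive initial frequencies outside one hyperplane, a single strategy fixates with probability tending to 1, and we identify it. In the main case the replicator dynamics settles on a family of closed orbits and predicts no winner. We show that the smallest of three explicit numbers then decides the outcome, followed in one case by a two-strategy criterion. As an application we treat the Moran version of the experiment of Nowak and Sigmund for the donation game, with ALLD and many random reactive strategies at equal initial frequencies. ALLD fixates if the benefit to cost ratio is below $2\log 2/(2\log 2-1)\approx 3.59$, and an almost fully cooperative strategy fixates if it is above.
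\end{abstract}

\section{Introduction}

In the frequency-dependent Moran process \cite{moran,nstf,taylor}, a population of $N$ individuals changes by one birth and one death at a time, and fitnesses are computed from the pay-offs of a game. There are no mutations, so one strategy ends up occupying the whole population. The basic problem is to say which one. For two strategies the answer is a closed formula, whose behavior for large $N$ is well understood \cite{antal,sfn}. For more strategies much less is known. Ferreira and Neves \cite{fn} obtained bounds by coupling with birth-death processes, and there are expansions around neutral evolution \cite{braga,yfm}.

The application treated in \cite{fn} is the evolution of cooperation. Nowak and Sigmund \cite{ns} had simulated the deterministic evolution of 100 reactive strategies for the repeated prisoner's dilemma, and had seen a generous strategy prevail. N\'u\~nez Rodr\'iguez and Neves \cite{nn} analyzed a version with three strategies. For one such game, \cite{fn} found regions of initial conditions from which cooperators, or defectors, fixate in the Moran process. Behind these works is a more general question: when many reactive strategies compete in a large finite population, which of them fixates?

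In this paper we answer this question for generic sets of reactive strategies for the donation game which contain ALLD. More generally, we treat finite sets of zero-determinant strategies \cite{pd} in general position, provided the strategy with the lowest baseline has negative slope. Theorem \ref{main} names the strategy which fixates with probability tending to 1, except for explicit ties and for initial frequencies on one hyperplane or on the boundary of the simplex.

In the most interesting case the answer cannot be read from the deterministic limit. Three strategies survive in the replicator dynamics, and they move on neutrally stable closed orbits. These orbits fill a triangle, two sides of which lie on the boundary of the simplex. The third side is an invariant line, beyond which defection prevails. Brandt and Sigmund \cite{bs} found this picture for defectors, cooperators and tit-for-tat with errors. Closed orbits are exceptional among general three-strategy games, but they are robust among zero-determinant strategies. One might guess that random drift, sooner or later, pushes the population over the invariant line. We prove that this happens for an open set of games, but that each of the other two strategies also wins for an open set of games.

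The closest earlier idea is the ``law of the weakest'' for neutral rock-paper-scissors games \cite{frean,berr}. There one compares how closely an outer orbit approaches the three absorbing sides, and we borrow this comparison from \cite{berr}. In our problem one side is not absorbing. It is felt at distance $N^{-1/2}$ rather than $N^{-1}$, and the population may cross it and come back. This changes the law by a factor 2 and requires a separate analysis of the crossing. We do not use a diffusion approximation or stochastic averaging \cite{df}. Our problem also differs from that of \cite{ifn}, where cycles of cooperation and defection are sustained by mutations. On the deterministic side, the replicator dynamics of zero-determinant strategies was studied by Akin \cite{akin}, and our use of linear combinations of logarithms as Lyapunov functions is classical \cite{hs}.

The plan is as follows. Sect. \ref{secdef} contains the definitions and the statement of the main theorem. In Sect. \ref{secred} we reduce the problem to at most three strategies. Sect. \ref{secclosed}, the core of the paper, treats the closed orbits. Sect. \ref{seccoop} gives two applications to the donation game, and Sect. \ref{secconc} lists what remains open. Auxiliary results on birth-death processes and on the replicator dynamics are proved in the appendices.

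\section{Definitions, notations and the main result}\label{secdef}

\subsection{The Moran process with $n$ strategies}

Let $A=(a_{ij})$ be an $n\times n$ pay-off matrix and let $\omega\in(0,1]$ be the intensity of selection. Both are fixed, and we suppose $1-\omega+\omega a_{ij}>0$ for all $i,j$. The state is the vector $x$ of frequencies, a point of the simplex $\Delta$. An individual of type $i$ has fitness
\[
f_i(x)=1-\omega+\omega\,\frac{N(Ax)_i-a_{ii}}{N-1}\;.
\]
At each step one individual, drawn with probability proportional to fitness, produces an offspring, which replaces a uniformly drawn individual.

Fixation probabilities are not affected by a change of time. We therefore use the continuous-time chain $X_t$ in which $x$ jumps to $x+(e_i-e_j)/N$ at rate $Nx_ix_jf_i/\omega$. We call its generator $\cL$. Type $i$ has per capita birth and death rates
\begin{equation}\label{bd}
b_i=(1-x_i)f_i/\omega\;,\qquad d_i=\sum_{j\ne i}x_jf_j/\omega\;.
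\end{equation}
A dot will always denote the derivative along the replicator dynamics
\begin{equation}\label{rep}
\dot x_i=x_i\big((Ax)_i-x\cdot Ax\big)\;.
\end{equation}
Then $\cL x_i=\dot x_i+O(x_i/N)$. For smooth $F$ we have $\cL F=\dot F+O(1/N)$, and the martingale part of $F(X_t)$ has variance $O(t/N)$. By Kurtz's theorem \cite{kurtz}, if $X_0\to x$ as $N\to\infty$, then for each fixed $t$ the state $X_t$ converges in probability to the solution of (\ref{rep}) starting at $x$.

We write \textit{w.h.p.} for ``with probability tending to 1 as $N\to\infty$''. The letters $K$ and $\kappa$ denote positive constants independent of $N$, which may change from line to line.

\subsection{Zero-determinant and reactive strategies}

Strategy $i$ for a symmetric repeated game is \textit{zero-determinant} \cite{pd}, with \textit{slope} $\chi_i\in(-1,1)$ and \textit{baseline} $\ell_i$, if for every opponent $j$
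\[
a_{ji}-\ell_i=\chi_i\,(a_{ij}-\ell_i)\;.
\]
In particular $\ell_i=a_{ii}$. We call $i$ a \textit{reciprocator} if $\chi_i>0$. Put
\[
v_i=\frac{1+\chi_i}{1-\chi_i}\;,\qquad B_{ij}=\frac{\ell_i-\ell_j}{v_i+v_j}\;,\qquad w_i=(v_i-1)x_i\;,\qquad \mu(x)=\sum_{i=1}^n w_i\;.
\]
Thus $v_i>0$, the reciprocators are the strategies with $v_i>1$, and $B$ is skew-symmetric. Solving the relations enforced by $i$ and by $j$, as in \cite{akin}, gives
\begin{equation}\label{payoff}
a_{ij}=\ell_j+(v_j-1)B_{ij}\;.
\end{equation}
This formula is all we will use about the repeated game.

In the \textit{donation game} a cooperating player pays a cost $c>0$ to give the opponent a benefit $b>c$. The \textit{reactive strategy} $(p,q)$ cooperates with probability $p$ after the opponent has cooperated and with probability $q$ after the opponent has defected. Let $r=p-q$ and suppose $|r|<1$. If the opponent's long-run cooperation rate is $s$, that of the strategy is $q+rs$. It follows that the strategy is zero-determinant, as is well known \cite{hns}, with
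\begin{equation}\label{reactive}
\chi=\frac{br-c}{b-cr}\;,\qquad \ell=(b-c)\frac{q}{1-r}\;,\qquad v=\frac{b-c}{b+c}\;\frac{1+r}{1-r}\;.
\end{equation}
Here $q/(1-r)$ is the rate of cooperation of the strategy against itself. The strategy is a reciprocator if $r>c/b$. For a population of reactive strategies,
\begin{equation}\label{threshold}
\mu(x)\quad\textrm{has the sign of}\quad \sum_i\frac{x_i}{1-r_i}-\frac{b}{b-c}\;.
\end{equation}

We make two hypotheses.
\begin{itemize}
\item[(H1)] The slopes are nonzero and the baselines are distinct. Among the points $(v_i^2,\ell_i)$ of the plane, no three lie on a line and no four lie on a curve $(v^2-v_*^2)(\ell-\alpha)=\beta$.
\item[(H2)] The strategy with the lowest baseline has negative slope.
\end{itemize}
Hypothesis (H1) is general position. For reactive strategies satisfying it, (H2) holds whenever ALLD $=(0,0)$ is present.

\subsection{The zero-one law}

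Consider strategies D, R and C with $\ell_D<\ell_R<\ell_C$, $\chi_R>0$ and $\chi_D,\chi_C<0$. The reader may think of a defector, a reciprocator and an unconditional cooperator. Define
\begin{equation}\label{defk}
k_1=B_{CR}\;,\qquad k_2=B_{RD}\;,\qquad k_0=B_{CD}-k_1-k_2\;.
\end{equation}
Clearly $k_1,k_2>0$. We say that the three strategies form a \textit{cyclic triple} if also $k_0>0$. We will need the integral which governs the two-strategy process for R and C \cite{antal,sfn}:
\begin{equation}\label{defJ}
J=\int_0^1\log\frac{1-\omega+\omega\,[s\,a_{RR}+(1-s)a_{RC}]}{1-\omega+\omega\,[s\,a_{CR}+(1-s)a_{CC}]}\;ds\;.
\end{equation}

\begin{theorem}\label{main}
Consider the Moran process for $n\ge2$ zero-determinant strategies satisfying (H1) and (H2). Suppose that $X_0\to x$ as $N\to\infty$, where all $x_i>0$ and $\mu(x)\neq0$.
\begin{itemize}
\item[(a)] If $\mu(x)<0$, the strategy with the lowest baseline fixates w.h.p.
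\item[(b)] If $\mu(x)>0$ and the strategy with the highest baseline is a reciprocator, it fixates w.h.p.
\item[(c)] Otherwise the game has exactly one symmetric Nash equilibrium with $\mu>0$, and its support is a cyclic triple D, R, C. In this case:
\begin{itemize}
\item[(c0)] if $k_0/2<\min\{k_1,k_2\}$, then D fixates w.h.p.;
\item[(c1)] if $k_1<\min\{k_0/2,k_2\}$, then w.h.p. either R or C fixates. It is R w.h.p. if $J>0$, and C w.h.p. if $J<0$;
\item[(c2)] if $k_2<\min\{k_0/2,k_1\}$, then R fixates w.h.p.
\end{itemize}
\end{itemize}
\end{theorem}

The winner thus depends on the initial frequencies only through the sign of $\mu$, and on the intensity of selection only through the sign of $J$.

\section{Nash equilibria and reduction to three strategies}\label{secred}

It is convenient to add an index 0, with $w_0=-\mu$ and $B_{0j}=B_{j0}=0$. Then $\sum_{j=0}^nw_j=0$. By (\ref{payoff}) and the skew-symmetry of $B$,
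\begin{equation}\label{wdot}
\dot w_j=w_j\Big((Bw)_j-\sum_{i=1}^nx_i(Bw)_i\Big)\;,\qquad j=0,1,\dots,n\;.
\end{equation}
In particular the two \textit{sides} $\Delta_\pm=\{x\in\Delta:\pm\mu(x)>0\}$ are invariant under (\ref{rep}). The following facts are proved in Appendix \ref{apprep}.

\begin{proposition}\label{det}
Assume (H1) and (H2). Each nonempty side contains exactly one symmetric Nash equilibrium $x^*$. In $\Delta_-$ it is the pure strategy with the lowest baseline. In $\Delta_+$ it is the pure strategy with the highest baseline if that strategy is a reciprocator, and otherwise its support is a cyclic triple.

Let $S\ni0$ be the support of $w(x^*)$, and let $z$ be the multiple of $w(x^*)$ by a positive number for which the positive entries sum to 1. Put
\[
u=\sum_{j\notin S}|w_j|\;,\qquad \Psi_z=\sum_{j\in S}z_j\log|w_j|\;.
\]
\begin{itemize}
\item[(i)] Along every interior orbit of (\ref{rep}) in this side, $u\to0$ and $\Psi_z$ has a finite limit.
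\item[(ii)] There are $\eta,\varepsilon>0$ and a function $V=\sum_{j\notin S}x_jG_j$, with the $G_j$ smooth and positive wherever $\prod_{k\in S}w_k\ne0$, such that the following holds for every $L$. Let $U$ be the set of points of the side where $\prod_{k\in S}w_k\ne0$, $u<\eta$ and $\Psi_z<L$. On $U$ the $|w_k|$, $k\in S$, are bounded away from 0, $\dot V\le-2\varepsilon V$ and $|\dot\Psi_z|\le KV$.
\end{itemize}
\end{proposition}

We now show that in the Moran process the strategies outside $S$ really disappear, and that they do so before the others are in danger.

\begin{proposition}\label{reduction}
Assume (H1) and (H2). Let $X_0\to x$, where $x$ is any point of a side whose orbit has the two properties in (i). Then w.h.p. the chain visits a certain compact set, independent of $N$, consisting of points of that side with the same support as $x^*$. In particular, if $x^*$ is a pure strategy, it fixates w.h.p.
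\end{proposition}

\textbf{Proof}
Take $L=2+\lim\Psi_z$, the limit being along the orbit of $x$. On $U$ the functions $V$ and $u$ are comparable. Jumps which change $x_j$ occur at rate $O(Nx_j)$, so
\[
\cL(x_jG_j)=G_j\,\cL x_j+x_j\,\cL G_j+O(x_j/N)=(x_jG_j)^{\displaystyle\cdot}+O(x_j/N)\;.
\]
Hence $\cL V\le-\varepsilon V$ on $U$ for large $N$.

Fix a small $\delta>0$. By Kurtz's theorem there is a fixed time at which, w.h.p., the chain is in $U$ with $V\le\delta$ and $\Psi_z\le L-1$. Restart the chain there, and let $\tau$ be its exit time from $U$. It can only leave through $u\ge\eta$ or through $\Psi_z\ge L$.

The process $e^{\varepsilon(t\wedge\tau)}V(X_{t\wedge\tau})$ is a supermartingale. So the first kind of exit has probability at most $K\delta$. Also $\E\int_0^\tau V\,dt\le\delta/\varepsilon$. Let $t_N=(2/\varepsilon)\log N$. Up to time $t_N\wedge\tau$, the increment of $\Psi_z$ is at most $K\int V\,dt+O(t_N/N)$ plus a martingale of variance $O(t_N/N)$. So the second kind of exit occurs by time $t_N$ with probability at most $K\delta+o(1)$.

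Finally, $V\ge\kappa/N$ at any state of $U$ with $u>0$. The probability that $\tau>t_N$ and $u(X_{t_N})>0$ is therefore $O(Ne^{-\varepsilon t_N})=o(1)$. With probability at least $1-K\delta-o(1)$, the chain thus visits the compact set $\{u=0,\ \Psi_z\le L\}$ of the side. As $\delta$ is arbitrary, the result follows. $\blacksquare$

Propositions \ref{det} and \ref{reduction} prove parts (a) and (b) of Theorem \ref{main}. They reduce part (c) to a Moran process with three strategies.

\section{Fixation from closed orbits}\label{secclosed}

In this section only a cyclic triple D, R, C is present. Let $W=w_R$ and
\[
y_0=\mu/W\;,\qquad y_1=|w_D|/W\;,\qquad y_2=|w_C|/W\;,
\]
so that $y_0+y_1+y_2=1$. We work in the region $y_0\ge-1/2$, where $W$ and $x_R$ are bounded away from 0. With indices modulo 3, (\ref{wdot}) becomes
\begin{equation}\label{rps}
\dot y_j=\lambda_jy_j\;,\qquad \lambda_j=W(k_{j+2}\,y_{j+1}-k_{j+1}\,y_{j+2})\;.
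\end{equation}
Writing $k=k_0+k_1+k_2$, we have
\begin{equation}\label{ident}
\sum_jk_j\lambda_j=0\;,\qquad \lambda_{j+1}-\lambda_{j+2}=W(k_j-k\,y_j)\;.
\end{equation}
So in the open triangle $\cT=\{y_0,y_1,y_2>0\}$ the function
\[
\Psi=-\sum_jk_j\log y_j
\]
is conserved, and its level curves are closed orbits around the equilibrium. We will prove the following.

\begin{theorem}\label{three}
For a cyclic triple satisfying (H1), statements (c0), (c1) and (c2) of Theorem \ref{main} hold uniformly for initial states in any compact subset of $\cT$.
\end{theorem}

The idea is this. On the orbit $\Psi=s\log N$ the minimum of $y_j$ is of order $N^{-s/k_j}$. Randomness dominates $y_1$ or $y_2$ when it is of order $N^{-1}$, but it dominates $y_0$ already at order $N^{-1/2}$. So side $j$ is felt when $s$ reaches $\rho_j$, where
\[
\rho_0=k_0/2\;,\qquad\rho_1=k_1\;,\qquad\rho_2=k_2\;.
\]
We will show that the chain cannot complete a turn at a level $s$ above the smallest $\rho_j$. No information is needed on how it gets to that level.

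\subsection{Preliminary estimates}

All estimates in this section are uniform in the initial state. Put
\[
Y=\sqrt N\,y_0\;,\qquad \nu_0=Y^2\;,\qquad\nu_1=Nx_D\;,\qquad\nu_2=Nx_C\;.
\]
The process $Y$ makes jumps of size $O(N^{-1/2})$ at rate $O(N)$, and $\cL Y=\lambda_0Y+O(N^{-1/2})$. Let $\Gamma$ be the sum over all jumps of the rate times the square of the jump of $Y$. Then $\Gamma\le K$. Considering only the births of R, we see that $\Gamma\ge\kappa$ when $|y_0|\le1/2$. If $F'$ is bounded and $F''$ is Lipschitz, Taylor's formula gives
\begin{equation}\label{taylor}
\cL F(Y)=\lambda_0YF'(Y)+\tfrac12\Gamma F''(Y)+O(N^{-1/2})\;.
\end{equation}

We use the regularized logarithms
\[
\xi_0=\frac12\log\frac{1+\nu_0}{N}\;,\qquad \xi_j=\log\frac{1+\nu_j}{NW}\quad(j=1,2)\;.
\]
They lie in $[-\log N-K,\,K]$, and $\xi_j=\log|y_j|+O(1)$ when $\nu_j\ge1$. By (\ref{bd}) and (\ref{taylor}),
\[
\cL\xi_j=\lambda_j+O\big((1+\nu_j)^{-1}\big)+O(N^{-1/2})\;,
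\]
and the martingale part of $\xi_j$ has quadratic variation growing at rate $O((1+\nu_j)^{-1})$. Define the errors
\[
E_j(t)=\xi_j(t)-\xi_j(0)-\int_0^t\lambda_j\,dt'\;.
\]
Let $t_1\le t_2\le K\log N$ be stopping times between which $y_0\ge-1/2$, and let $I_j=\E\int_{t_1}^{t_2}(1+\nu_j)^{-1}dt$. By Doob's inequality,
\begin{equation}\label{err}
\E\sup_{t_1\le t\le t_2}|E_j(t)-E_j(t_1)|\le K\big(I_j+\sqrt{I_j}\big)+o(1)\;.
\end{equation}
Moreover, for any constant $H>0$,
\begin{equation}\label{occ}
\E\int_{t_1}^{t_2}e^{-H\nu_j}\,dt\le K\qquad\textrm{implies}\qquad I_j=o(\log N)\;.
\end{equation}
Indeed, separating the times at which $\nu_j>M$ gives $I_j\le KM^{-1}\log N+Ke^{HM}$ for every $M$.

Finally, for constants $H_+,H_->0$ let $G$ be the bounded, positive, decreasing function defined by $G(+\infty)=0$ and $G'(Y)=-e^{-H_\pm Y^2}$ for $\pm Y\ge0$. By (\ref{taylor}),
\begin{equation}\label{LG}
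\cL G(Y)=Ye^{-H_\pm Y^2}(H_\pm\Gamma-\lambda_0)+O(N^{-1/2})\qquad\textrm{for }\pm Y\ge0\;.
\end{equation}
We fix $H_+$ so large that $H_+\Gamma-\lambda_0\ge1$ when $|y_0|\le1/2$. The constant $H_-$ will be chosen in the proof of Lemma \ref{strip}.

\subsection{The first exit from the triangle}

Let $\cT_N$ be the set of states with $Y>1$, $\nu_1\ge1$ and $\nu_2\ge1$. Let $\tau$ be the exit time from $\cT_N$. It is finite, because $\cT_N$ contains no absorbing state. We say that the exit is of type 0, 1 or 2 if at time $\tau$ we have $Y\le1$, $\nu_1=0$ or $\nu_2=0$, respectively.

\begin{lemma}\label{exit}
Suppose that $\rho_i<\rho':=\min_{j\ne i}\rho_j$, and let $\rho_i<s<s'<\rho'$. If the chain starts in $\cT_N$ with $\Psi\le s\log N$, then w.h.p. $\Psi\le s'\log N$ throughout $[0,\tau)$. On this event, for large $N$, the exit is of type $i$, and $\nu_j(\tau)\ge\kappa N^{1-s'/\rho'}$ for $j\ne i$.
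\end{lemma}

\textbf{Proof}
In $\cT$ all $y_j<1$. So $\Psi\le s'\log N$ implies $y_j\ge N^{-s'/k_j}$, that is, $\nu_j\ge\kappa N^{1-s'/\rho_j}$. This proves the last sentence.

Inside $\cT_N$ the jumps of $\Psi$ are bounded. By the strong Markov property at the first time when $\Psi>s\log N$, we may suppose that the chain starts in $\cT_N$ with $\Psi=s\log N+O(1)$. Let $T=K_1\log N$, where the constant $K_1$ will be chosen below.

\textit{Step 1: the errors are small up to time $\tau\wedge T$.} The per capita birth rates of D and C are bounded. Their per capita death rates are bounded below, because $x_R$ is. For small $\theta>0$ and $\nu_1\ge1$ we therefore have
\[
\cL\,\theta^{\nu_1}=\nu_1\theta^{\nu_1-1}(1-\theta)(d_D-\theta b_D)\ge\kappa\,\theta^{\nu_1}\;,
\]
and likewise for $\nu_2$. For $Y>1$, (\ref{LG}) gives $\cL G(Y)\ge e^{-H_+\nu_0}-KN^{-1/2}$. This also holds when $y_0>1/2$, where the exponential terms are negligible. The three test functions are bounded, so Dynkin's formula gives the hypothesis of (\ref{occ}) on $[0,\tau\wedge T]$ for $j=0,1,2$. By (\ref{err}), w.h.p. all three errors are $o(\log N)$ on this interval. We restrict ourselves to this event. By (\ref{ident}),
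\begin{equation}\label{level}
\Psi=s\log N+o(\log N)\qquad\textrm{for }t<\tau\wedge T\;.
\end{equation}

\textit{Step 2: on this event $\tau\le T$.} Suppose that $\tau>T$, and write $j=i+1$, $l=i+2$. In $\cT_N$ we have $-k_i\log y_i\le\rho_i\log N+O(1)$. Put $\gamma=(s-\rho_i)/(2k)$. Then (\ref{level}) gives
\begin{equation}\label{onesmall}
\min\{y_j,y_l\}\le N^{-2\gamma}\qquad\textrm{for all }t<T\;.
\end{equation}
Let $t'$ be the first time at which $y_l\ge N^{-\gamma}$, or $T$ if there is no such time before $T$. Before $t'$ we have $\lambda_i-\lambda_j\ge\kappa$ by (\ref{ident}). The increment of $\xi_i-\xi_j$ is at most $2\log N+O(1)$, so $t'\le(3/\kappa)\log N$.

After $t'$, as long as $y_l>N^{-2\gamma}$, we have $y_j\le N^{-2\gamma}$ by (\ref{onesmall}). Hence $\lambda_l\ge-KN^{-2\gamma}$ by (\ref{rps}). So $\log y_l$ can decrease only by $o(\log N)$, and $y_l$ never gets down to $N^{-2\gamma}$. Therefore $y_j\le N^{-2\gamma}$ on all of $[t',T)$. By (\ref{ident}), $\lambda_l-\lambda_i\ge\kappa$ there, and as before $T-t'\le(3/\kappa)\log N$.

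Here $\kappa$ depends only on the game. Taking $K_1>6/\kappa$ we get a contradiction. So $\tau\le T$, and (\ref{level}) completes the proof. $\blacksquare$

\subsection{Crossing the invariant line}

An exit of type 0 is not final, since the chain may return to the triangle. It could also linger near the line for so long that D or C dies out. The next lemma excludes this, and shows that each approach to the line has a positive chance of ending on its other side. Let $\delta=k_0/(4k)$ and let $\sigma$ be the first time at which $|y_0|\ge\delta$.

\begin{lemma}\label{strip}
Suppose that $\rho_0<\rho'=\min\{\rho_1,\rho_2\}$. There is $\pi>0$ such that the following holds whenever $\rho_0<s<s'<\rho'$. If the chain starts with $|Y|\le1$ and
\[
-k_1\log y_1-k_2\log y_2\le(s-\rho_0)\log N\;,
\]
then w.h.p. one of the following occurs at time $\sigma$:
\begin{itemize}
\item[$(+)$] the chain is in $\cT_N$ and $\Psi\le s'\log N$;
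\item[$(-)$] $y_0\le-\delta$ and $y_1\ge y_2$.
\end{itemize}
The probability of $(-)$ is at least $\pi-o(1)$.
\end{lemma}

\textbf{Proof}
In this proof $K$ and $\kappa$ do not depend on $s$ or $s'$. Put
\[
\Lambda(t)=\int_0^t\lambda_0\,dt'\;,\qquad\Phi=-k_1\xi_1-k_2\xi_2\;,\qquad\zeta=\xi_1-\xi_2\;.
\]
Choose $\varepsilon>0$ with $s+k_0\varepsilon<s'$. Let $\sigma^*$ be the first time at which
\[
|y_0|\ge\delta\;,\qquad\textrm{or}\quad\Lambda\ge(\tfrac12+\varepsilon)\log N\;,\qquad\textrm{or}\quad\max\{|E_1|,|E_2|\}>1\;.
\]
By (\ref{ident}), up to time $\sigma^*$,
\begin{equation}\label{Phi}
\Phi(t)=\Phi(0)+k_0\Lambda(t)+O(1)\le(s+k_0\varepsilon)\log N+O(1)\;.
\end{equation}
So $\nu_1,\nu_2\ge\kappa N^{1-s'/\rho'}$ during this time. By (\ref{ident}) and the choice of $\delta$,
\begin{equation}\label{zeta}
\zeta(t)-\zeta(t')\ge\kappa(t-t')-4\qquad\textrm{for }t'\le t<\sigma^*\;.
\end{equation}
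As $|\zeta|\le\log(N+1)$, this gives $\sigma^*\le K\log N$. By (\ref{err}), the third alternative in the definition of $\sigma^*$ has probability $o(1)$.

By (\ref{rps}) there is a constant $\zeta_0>0$ such that, before $\sigma^*$, we have $\lambda_0\le0$ if $\zeta\le-\zeta_0$, while $\lambda_0\ge\kappa$ and $y_1\ge2y_2$ if $\zeta\ge\zeta_0$. Let $t_1$ be the smaller of $\sigma^*$ and the first time at which $\zeta\ge\zeta_0+4$. It follows from (\ref{zeta}) that
\begin{equation}\label{phases}
\int_0^{t_1}\max\{\lambda_0,0\}\,dt\le K\;,\qquad\textrm{and}\qquad\zeta\ge\zeta_0\ \textrm{ on }[t_1,\sigma^*)\;.
\end{equation}

\textit{Step 1: up to time $t_1$.} We have $\cL Y^2\le2\lambda_0Y^2+K$. Hence
\[
Y^2\exp\Big(-2\int_0^t\max\{\lambda_0,0\}\,dt'\Big)-Kt
\]
is a supermartingale up to $t_1$. By (\ref{phases}), $\E Y(t_1)^2\le K\log N$. So $|y_0(t_1)|<\delta$ w.h.p. As also $\Lambda(t_1)\le K$, we get $t_1<\sigma^*$ w.h.p.

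We claim that there is a constant $M$, independent of $s$ and $s'$, such that $P(Y(t_1)\le M)\ge1/2$ for large $N$. This is clear if $t_1=0$. Otherwise let
\[
\Pi(t)=\exp\big(-\Phi(0)/k_0-\Lambda(t)\big)\;.
\]
By (\ref{Phi}), $\Pi$ is comparable to $e^{-\Phi/k_0}$. Since $\max\{\xi_1,\xi_2\}=O(1)$, we have $\kappa e^{-K|\zeta|}\le\Pi\le Ke^{-\kappa|\zeta|}$. By (\ref{zeta}), $\zeta$ spends a bounded time in each interval of length 1. Therefore $\int_0^{t_1}\Pi^2dt\le K$, and
\[
\E\big[Y(t_1)^2\,\Pi(t_1)^2\big]\le\Pi(0)^2+K\,\E\int_0^{t_1}\Pi^2\,dt\le K\;.
\]
If $t_1<\sigma^*$, then $\zeta(t_1)=\zeta_0+O(1)$ and so $\Pi(t_1)\ge\kappa$. Markov's inequality proves the claim.

\textit{Step 2: after time $t_1$.} On $[t_1,\sigma^*)$ we have $\lambda_0\ge\kappa$. Choose $H_-$ so small that $H_-\Gamma\le\lambda_0$ there. By (\ref{taylor}),
\begin{align*}
\cL\big(-e^{-H_-Y^2}\big)&=H_-e^{-H_-Y^2}\big[\Gamma+2Y^2(\lambda_0-H_-\Gamma)\big]+O(N^{-1/2})\\
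&\ge\kappa e^{-H_-\nu_0}-KN^{-1/2}\;.
\end{align*}
So (\ref{occ}) and (\ref{err}) apply to $j=0$ on $[t_1,\sigma^*]$. Since $-\frac12\log N\le\xi_0\le K$, we get w.h.p.
\[
\Lambda(\sigma^*)=\Lambda(t_1)+\xi_0(\sigma^*)-\xi_0(t_1)+o(\log N)\le\tfrac12\log N+o(\log N)\;.
\]
Thus $\sigma^*=\sigma$ w.h.p. If $y_0(\sigma)>0$, then $\Psi=\Phi+O(1)$ at time $\sigma$, and $(+)$ follows from (\ref{Phi}). If $y_0(\sigma)<0$, then $(-)$ follows from (\ref{phases}).

\textit{Step 3: the probability of $(-)$.} By (\ref{LG}) and the choice of $H_\pm$, we have $\cL G(Y)\ge-KN^{-1/2}$ on $[t_1,\sigma^*)$, for both signs of $Y$. Hence
\[
\E\,G(Y(\sigma^*))\ge\E\,G(Y(t_1))-o(1)\ge\tfrac12G(M)-o(1)\;.
\]
In case $(+)$ we have $G(Y(\sigma))\le G(\delta\sqrt N)=o(1)$. So we may take $\pi=G(M)/(2G(-\infty))$. $\blacksquare$

\subsection{Proof of Theorems \ref{three} and \ref{main}}

\textbf{Proof}
For large $N$, the states of a given compact subset of $\cT$ belong to $\cT_N$ and have $\Psi=O(1)$. So Lemma \ref{exit} applies.

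In case (c2), w.h.p. C dies out first, and at that time $\mu\ge N^{-1/2+\gamma}$ for some fixed $\gamma>0$. By Proposition \ref{twostrat}(a) in Appendix \ref{appbd}, R fixates w.h.p.

In case (c1), w.h.p. D dies out first, and at that time the numbers of R and C individuals are both at least a positive power of $N$. The conclusion follows from Proposition \ref{twostrat}(b).

In case (c0), fix an integer $m$ and numbers $\rho_0<s_0<s_1<\dots<s_{3m}<\rho'$. Apply Lemma \ref{exit} with $s_0$ and $s_1$. W.h.p. the exit is of type 0, so that $1-o(1)\le Y(\tau)\le1$ and
\[
-k_1\log y_1-k_2\log y_2\le(s_1-\rho_0)\log N+O(1)\le(s_2-\rho_0)\log N
\]
at time $\tau$. Now apply Lemma \ref{strip} with $s_2$ and $s_3$. If $(+)$ occurs, repeat the argument with $s_3,\dots,s_6$, and so on. Since $\pi$ does not depend on the levels, $(-)$ occurs in one of the first $m$ rounds with probability at least $1-(1-\pi)^m-o(1)$. As $m$ is arbitrary, w.h.p. the chain visits the compact set
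\[
\{-1/2\le y_0\le-\delta,\ y_1\ge y_2\}\;.
\]
At each point of this set $\mu<0$ and $x_D>0$. By Proposition \ref{det}, applied to the strategies present at that point, its orbit converges to pure D. By Proposition \ref{reduction}, applied to the triple, D fixates w.h.p. along any convergent sequence of initial states in this set. By compactness this holds uniformly on the set. Theorem \ref{three} is proved.

Part (c) of Theorem \ref{main} follows from Propositions \ref{det} and \ref{reduction}, Theorem \ref{three} and the strong Markov property. $\blacksquare$

\section{The evolution of cooperation in the donation game}\label{seccoop}

In this section $\omega$ is any fixed number in $(0,1/(1+c))$, so that fitnesses are positive. We begin with the classical contest between ALLD, ALLC $=(1,1)$ and one conditional strategy.

\begin{corollary}\label{classic}
Consider ALLD, ALLC and a reactive strategy R $=(p,q)$ with $p<1$, $q>0$ and $r=p-q>c/b$. Let the initial frequencies have positive limits, that of R being $x_R$. If $x_R<\frac{c(1-r)}{(b-c)r}$, ALLD fixates w.h.p. If $x_R>\frac{c(1-r)}{(b-c)r}$, suppose that exactly one of the numbers
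\[
\frac{p-q}{2}\;,\qquad 1-p\;,\qquad q
\]
is the smallest. If it is the first, ALLD fixates w.h.p. If it is the third, R does. If it is the second, R fixates w.h.p. when $J>0$, and ALLC does when $J<0$.
\end{corollary}

\textbf{Proof}
Hypotheses (H1) and (H2) hold. By (\ref{reactive}), $v_D=v_C$ and $v_R+v_D=2v_D/(1-r)$. So $(k_0,k_1,k_2)$ is a positive multiple of $(p-q,\,1-p,\,q)$. The threshold for $x_R$ comes from (\ref{threshold}). $\blacksquare$

The three numbers do not involve $b$, $c$ or $\omega$. For example, let $b=5c$. Against R $=(0.7,0.4)$, defectors fixate even if 99\% of the initial population plays R, although the deterministic orbit is then periodic. If instead R $=(0.9,0.05)$, the reciprocators fixate from the same initial state. For small $\omega$ we have
\[
J=-\tfrac12\,\omega k_1(v_R+v_C-2)+O(\omega^2)\;,
\]
and the leading term is negative exactly when $r>2c/(b+c)$. So with R $=(0.95,0.1)$ and small $\omega$ the winner is ALLC.

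We now turn to the experiment of Nowak and Sigmund \cite{ns}, with the donation game as the underlying dilemma and the Moran process as the dynamics. We first let $N\to\infty$ and then let the number of strategies grow.

\begin{corollary}\label{random}
Draw $n$ reactive strategies independently and uniformly from the unit square and add ALLD. Let all initial frequencies tend to $1/(n+1)$. With probability tending to 1 as $n\to\infty$, the sample has the following property.
\begin{itemize}
\item[(a)] If $b/c<2\log2/(2\log2-1)$, ALLD fixates w.h.p.
\item[(b)] If $b/c>2\log2/(2\log2-1)$, then w.h.p. the strategy which fixates cooperates against itself at a rate of at least $1-2(\log n)/n$.
\end{itemize}
\end{corollary}

\textbf{Proof}
The random points $(v_i^2,\ell_i)$ are independent and have a density, so (H1) and (H2) hold almost surely. The variable $r$ has density $1-|r|$ on $(-1,1)$, and
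\[
\int_{-1}^1\frac{1-|r|}{1-r}\,dr=2\log2\;.
\]
By (\ref{threshold}) and the law of large numbers, eventually $\mu<0$ in case (a) and $\mu>0$ in case (b). This proves (a).

For (b), divide all baselines by $b-c$, so that $\ell_i$ is the self-cooperation rate. This does not affect the ratios of the $k_j$. Put $\varepsilon=(\log n)/n$. With probability tending to 1:
\begin{itemize}
\item some strategy has $2\le v^2\le3$ and $\ell\ge1-\varepsilon$, since this region has area of order $\varepsilon$;
\item no strategy has $\ell\ge1-2\varepsilon$ and $|v-1|\le\sqrt\varepsilon$, since this region has area $O(\varepsilon^{3/2})$.
\end{itemize}
Also $v_{\min}=\min_iv_i\to0$ in probability. Every strategy with small enough $v$ has $r\le-1/2$, and hence $\ell\le2/3$.

If the highest baseline belongs to a reciprocator, we are done by Theorem \ref{main}(b). Otherwise let D, R, C be the cyclic triple. By Lemma \ref{equil} in Appendix \ref{apprep}, all strategies satisfy
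\begin{equation}\label{nash}
(v^2-v_*^2)(\ell-\alpha)\le\beta\;,
\end{equation}
with equality for the triple, and $v_*$ lies between $v_D$ and $v_C$. So $v_{\min}\le v_*<1$. Almost surely $\beta\ne0$, since the $v_i$ are distinct and so are the $\ell_i$. If $\beta<0$, the first item gives $\alpha>1-\varepsilon$, while the strategy with the smallest $v$ gives $\alpha<2/3$. So $\beta>0$.

It follows that D lies on the left branch of the curve, and that R and C lie on the right branch. The latter is the graph of the decreasing function $\Theta(v)=\alpha+\beta/(v^2-v_*^2)$, $v>v_*$. We have
\[
1-\varepsilon\le\Theta(\sqrt2)<\Theta(1)<\ell_C\le1\;,\qquad\Theta(\sqrt2)-\alpha\le\tfrac12\big(\Theta(1)-\alpha\big)\;.
\]
Therefore $\beta\le\Theta(1)-\alpha\le2\varepsilon$ and $\ell_C>\ell_R>\alpha\ge1-2\varepsilon$. Applying (\ref{nash}) to the smallest $v$ shows that $v_*\to0$, and so $\ell_D\le2/3$. By the second item, $v_R-v_C\ge2\sqrt\varepsilon$. For large $n$, (\ref{defk}) now gives
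\[
\frac{k_1}{k_2}\le\frac{\ell_C-\ell_R}{\ell_R-\ell_D}\le8\varepsilon\;,\qquad
\frac{k_0}{k_2}\ge\frac{v_R+v_D}{v_C+v_D}-1-8\varepsilon\ge\sqrt\varepsilon-8\varepsilon\;.
\]
We are thus in case (c1), and w.h.p. R or C fixates. $\blacksquare$

In case (b) the winner need not be close to generous tit-for-tat, which is the strategy $(1,1-c/b)$. In the variables $q$ and $t=(1-p)/q$, the uniform measure on $\{t<1\}$ is $q\,dq\,dt$, and the baseline is a decreasing function of $t$. So the strategy with the highest baseline has $p\to1$, and its forgiveness $q$ has limiting density $2q$ on $(0,1)$. With limiting probability $(1-c/b)^2$ it is a reciprocator, and then it fixates, with forgiveness spread over the whole interval $(0,1-c/b)$.

\section{Conclusions}\label{secconc}

Ferreira and Neves \cite{fn} asked for a classification of the behavior of the Moran process beyond two strategies. We have obtained one, in the limit of large populations, for generic sets of zero-determinant strategies of any size which satisfy (H2). Selection first leaves either one strategy or three. When three are left, chance decides between them, but in a way that becomes certain as the population grows.

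Several cases are not covered. Without (H2) the dynamics on $\Delta_+$ may have more than one attractor, and we have not classified it. We have not treated initial states with $\mu=0$, nor ties for the smallest of $k_0/2$, $k_1$ and $k_2$, nor $J=0$ in case (c1). A tie occurs in Corollary \ref{classic} for tit-for-tat with small symmetric errors, $1-p=q$, and there the limits may well lie strictly between 0 and 1. Finally, the pay-offs $5,3,1,0$ used in \cite{ns} and \cite{fn} are not those of a donation game. Theorem \ref{main} applies to zero-determinant strategies for that game, but most of its reactive strategies are not of this kind.

\appendix

\section{A result on birth-death processes}\label{appbd}

The following is a version of known asymptotics \cite{antal,sfn}, for initial states which may be close to the boundary or to the equilibrium.

\begin{proposition}\label{twostrat}
Let D, R, C be a cyclic triple.
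\begin{itemize}
\item[(a)] If C is absent and initially $\mu\ge N^{-1/2+\gamma}$, with $\gamma>0$ fixed, then R fixates w.h.p.
\item[(b)] If D is absent and the initial numbers of R and C individuals both tend to infinity, then R fixates w.h.p. if $J>0$, and C fixates w.h.p. if $J<0$.
\end{itemize}
\end{proposition}

\textbf{Proof}
Let O be the opponent of R. Starting with $i$ individuals, R fixates with probability
\[
\pi_i=\frac{\sum_{j<i}\varrho_j}{\sum_{j<N}\varrho_j}\;,\qquad\varrho_j=\prod_{l=1}^j\frac{f_O}{f_R}\;,
\]
where $j\ge0$ and the $l$-th factor is evaluated at the state with $l$ individuals of type R \cite{moran,taylor}. Let $F_R(s)$ and $F_O(s)$ be the limiting fitnesses when R has frequency $s$, and put $I(s)=\int_0^s\log(F_R/F_O)$. Then $\varrho_j=\exp(-NI(j/N)+O(1))$. By (\ref{payoff}), $F_R-F_O=\omega B_{RO}\,\mu$. Here $\mu$ is an increasing affine function of $s$, vanishing at some $s^*\in(0,1)$.

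In (a), $B_{RO}>0$, so $I(s)-I(s^*)\ge\kappa(s-s^*)^2$. Hence $1-\pi_i\le KN\exp(-\kappa N^{2\gamma})$.

In (b), $B_{RO}<0$. So $I$ first increases and then decreases, with $I'(0)>0>I'(1)$ and $I(1)=J$. If $J>0$, then $I(s)\ge\kappa s$ on $[0,1]$, and $1-\pi_i\le Ke^{-\kappa i}$. If $J<0$, then $I(s)-J\ge\kappa(1-s)$, and $\pi_i\le Ke^{-\kappa(N-i)}$. $\blacksquare$

\section{Some results on the replicator dynamics}\label{apprep}

We assume (H1) and (H2) throughout. A point $x\in\Delta$ is an equilibrium of (\ref{rep}) if $(Bw)_i$ has the same value $\phi$ for all $i$ in its support. Since $w\cdot Bw=0$, we then have $\phi\mu=0$.

\begin{lemma}\label{equil}
Each equilibrium is of one of the following types.
\begin{itemize}
\item[1.] A pure strategy.
\item[2.] A mixture of two strategies, with $\mu=0$. For $i\ge1$, we have $(Bw)_i>\phi$ exactly when $(v_i^2,\ell_i)$ is below the line through the points of the two strategies.
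\item[3.] A mixture of three strategies, with $\mu>0$. There are $v_*>0$, $\alpha$ and $\beta$ such that, for $i\ge1$, $(Bw)_i-\phi$ has the sign of $(v_i^2-v_*^2)(\ell_i-\alpha)-\beta$. The number $v_*$ lies weakly between the values of $v$ for the two strategies of the support with extreme baselines. Either the support is a cyclic triple, or the strategy with the lowest of all baselines has $(Bw)_i>\phi$.
\end{itemize}
The equilibrium is determined by its support. For $j=0,\dots,n$ we have $(Bw)_j=\phi$ if and only if $w_j\ne0$.
\end{lemma}

\textbf{Proof}
Sums in this proof run over the support of $x$. Suppose that $u_j(v_j-1)\ge0$ for all $j$, and that not all $u_j$ vanish. Then
\begin{equation}\label{mono}
(\lambda+1)\sum_j\frac{u_j}{\lambda+v_j}=\sum_ju_j-\sum_j\frac{u_j(v_j-1)}{\lambda+v_j}\;.
\end{equation}
This function has positive derivative on $[0,\infty)$, and it has nonzero imaginary part off the real axis. Define
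\[
g(\lambda)=\sum_j\frac{w_j}{\lambda+v_j}\;,\qquad h(\lambda)=\phi+\sum_j\frac{w_j\ell_j}{\lambda+v_j}\;,
\]
so that $(Bw)_i-\phi=\ell_ig(v_i)-h(v_i)$ for $i\ge1$.

The rational function $g(\lambda)h(-\lambda)-h(\lambda)g(-\lambda)$ is odd and vanishes at infinity. Its only possible poles are simple ones at $\pm v_j$. Its residue at $-v$ is $\sum_{v_j=v}w_j(h(v)-\ell_jg(v))=0$. So it vanishes identically, and $\Theta=h/g$ is even.

Each $-v_j$ is a true pole of $g$, because strategies with the same $v$ have weights of the same sign. So the poles of $\Theta$ are zeros of $g$. By (\ref{mono}), all zeros of $g$ are real. At most one of them is in $[0,\infty)$; it is simple, and it can exist only if $\mu>0$. Being even, $\Theta$ has no poles, except possibly simple ones at $\pm v_*$, where $v_*>0$ is a zero of $g$.

If $\mu=0$, then $g<0$ on $(0,\infty)$ and $g$ is of exact order $\lambda^{-2}$ at infinity. So $\Theta$ is affine in $\lambda^2$, and $(Bw)_i-\phi=g(v_i)(\ell_i-\Theta(v_i))$. The support lies on a line, and by (H1) we are in case 2. Here $\phi=B_{ij}w_j\ne0=(Bw)_0$, where $i,j$ are the two strategies.

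If $\mu\ne0$, then $\phi=0$ and $\Theta$ is bounded at infinity. If $g$ has no positive zero, $\Theta$ is constant. All baselines in the support are then equal, and we are in case 1. Otherwise $\mu>0$, $\Theta=\alpha+\beta/(\lambda^2-v_*^2)$, and $g(\lambda)/(\lambda^2-v_*^2)>0$ on $(0,\infty)$. This gives the sign rule in case 3. By (H1) the support has at most three elements. It cannot have one, since $g$ has a zero. It cannot have two, since then $0=(Bw)_i-(Bw)_j=B_{ij}\mu$.

Number the three strategies so that $\ell_1<\ell_2<\ell_3$. The kernel of the corresponding block of $B$ is spanned by $(B_{32},-B_{31},B_{21})$. So 1 and 3 have slopes of the same sign, opposite to that of 2. If 2 is the reciprocator, $\mu$ is a positive multiple of $k_0$, and the triple is cyclic.

Let $\{i,i'\}=\{1,3\}$ and apply (\ref{mono}) to $u_j=w_j|\ell_j-\ell_{i'}|$. The function $\sum_ju_j/(\lambda+v_j)=\pm(h-\ell_{i'}g)$ vanishes at $v_{i'}$ and equals $|\ell_i-\ell_{i'}|\,g(v_i)$ at $v_i$. So $g(v_i)$ has the sign of $v_i-v_{i'}$, and $v_*$ lies between $v_1$ and $v_3$.

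Suppose finally that 1 and 3 are reciprocators, and choose $i\in\{1,3\}$ with $g(v_i)\le0$. Let $o$ be the strategy with the lowest of all baselines. By (H2), $v_o<1<v_i$. At $v_i$ the function $h-\ell_og$ equals $(\ell_i-\ell_o)g(v_i)\le0$. By (\ref{mono}) with $u_j=w_j(\ell_j-\ell_o)$, it is negative at $v_o$. This says that $(Bw)_o>0$.

The last two sentences of the lemma follow from these descriptions and (H1). $\blacksquare$

Now fix a nonempty side. Let $P$ and $Q$ be the sets of indices in $\{0,\dots,n\}$ for which $w_j$ is respectively positive and negative in its interior. For nonempty $P'\subset P$, let $Z(P')$ be the convex hull of the vectors $e_i-e_j$ with $i\in P'$ and $j\in Q$. Each $z\in Z(P)$ is a positive multiple of $w(x)$ for a unique $x\in\Delta$. We call $z$ a \textit{rest point} if $Bz$ has a constant value $\phi$ on the support of $z$; in that case $x$ is an equilibrium. We call it a \textit{Nash point} if moreover $(Bz)_j\le\phi$ for $j=0,\dots,n$. The Nash equilibria in the side correspond to the Nash points with $z_0\ne0$.

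\begin{lemma}\label{minimax}
For each nonempty $P'\subset P$ there is a rest point $z\in Z(P')$ with a single positive entry $z_a=1$, such that $(Bz)_i>\phi$ for $i\in P'\setminus\{a\}$, and $(Bz)_j<\phi$ for all $j\in Q$ with $z_j=0$. Moreover, there is at most one Nash point.
\end{lemma}

\textbf{Proof}
Since $B$ is skew-symmetric, the minimax theorem gives $z\in Z(P')$ with $z'\cdot Bz\ge0$ for all $z'\in Z(P')$. So $\min_{P'}Bz\ge\max_QBz$. As $z\cdot Bz=0$, $z$ is a rest point, with $Bz\ge\phi$ on $P'$ and $Bz\le\phi$ on $Q$. The strategy with the lowest baseline belongs to $Q$. By Lemma \ref{equil}, $z$ therefore corresponds to a pure strategy, a pair or a cyclic triple. In each case it has one positive entry. The inequalities are strict off the support by the same lemma.

Let $z'$ and $z''$ be Nash points, and let $P'$ be the set of indices at which one of them is positive. Take $z$ as above, and suppose without loss of generality that $z'_a>0$. All terms in the two sums
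\[
z'\cdot Bz=\sum_jz'_j\big((Bz)_j-\phi\big)\;,\qquad z\cdot Bz'=\sum_jz_j\big((Bz')_j-\phi'\big)
\]
are nonnegative. The sums are opposite, so all terms vanish. By Lemma \ref{equil}, $z$ and $z'$ have the same support, and $z=z'$. Since $z$ is then a Nash point, $P'=\{a\}$. So $z''_a>0$, and the same argument gives $z''=z$. $\blacksquare$

We can now prove Proposition \ref{det}.

\textbf{Proof}
Consider an interior orbit in the side. We always have
\[
\sum_{i\in P}w_i=\frac12\sum_{j=0}^n|w_j|\ge\kappa_0:=\frac12\min_i|v_i-1|\;.
\]
So $P'=\{i\in P:\int_0^\infty w_i\,dt=\infty\}$ is nonempty. Take $z$ and $a$ from Lemma \ref{minimax}. Let $S$ be the support of $z$, and define $u$ and $\Psi_z$ accordingly. Note that $w_a+u\ge\kappa_0$. By (\ref{wdot}),
\[
\dot\Psi_z=z\cdot Bw=-\sum_{j\notin S}w_j\big((Bz)_j-\phi\big)\;.
\]
So $|\dot\Psi_z|\le Ku$. By Lemma \ref{minimax}, $\dot\Psi_z\le-\kappa u+K\sum_{i\in P\setminus P'}w_i$, and the last sum is integrable. As $\log w_a\le\Psi_z+K$, we get
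\[
w_a(t)\le K\exp\Big(-\kappa\int_0^tu\,dt'\Big)\;.
\]
If $\int_0^\infty u\,dt$ were infinite, $w_a$ would tend to 0. Then $u\ge\kappa_0/2$ eventually, and $w_a$ would decay exponentially, contradicting $a\in P'$. So $u$ is integrable. Being Lipschitz, it tends to 0, and $\Psi_z$ converges.

Wherever $u<\kappa_0/2$ we have $w_a>\kappa_0/2$. Since $a$ is the only index with $z_a>0$, an upper bound on $\Psi_z$ then bounds all $|w_k|$, $k\in S$, away from 0.

Consider the space of vectors supported on $S$ with sum 0. By Lemma \ref{equil} and its proof, the linear forms $(Bw)_k-(Bw)_a$, $k\in S$, have common kernel $\mathbb{R}z$ in this space. For $j\notin S$ put $\gamma_j=(Bz)_j-\phi\ne0$. There are then constants $\theta_{jk}$ such that, on this space,
\[
(Bw)_j-(Bw)_a=\gamma_jw_a+\sum_{k\in S}\theta_{jk}\big((Bw)_k-(Bw)_a\big)\;.
\]
Every $w(x)$ is within $O(u)$ of this space. Hence
\[
V_j=\frac{|w_j|}{w_a}\prod_{k\in S}\Big(\frac{|w_k|}{w_a}\Big)^{-\theta_{jk}}\qquad\textrm{satisfies}\qquad\dot V_j=\big(\gamma_jw_a+O(u)\big)V_j\;.
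\]
Along our orbit $V_j$ is positive and tends to 0, so $\gamma_j<0$. Thus $z$ is the unique Nash point, and it does not depend on the orbit.

It remains to identify $z$. Let $o$ be the strategy with the lowest baseline. For $\Delta_-$, the vector $e_0-e_o$ is a Nash point. For $\Delta_+$, the vector $e_i-e_0$, with $i$ a reciprocator, is a Nash point exactly when $i$ has the highest baseline.

For $\Delta_+$, a pair $e_i-e_j$ with $j\ne0$ is never a Nash point. Indeed, the condition at index 0 reads $0\le\phi=B_{ji}$, so the line through the two points would have negative slope. Since $v_o<v_i$ and $\ell_o<\ell_i$, the point of $o$ would be below this line, and $(Bz)_o>\phi$ by Lemma \ref{equil}. So if the highest baseline is not that of a reciprocator, $z$ corresponds to a cyclic triple.

In all cases $0\in S$. This proves the first paragraph of the proposition and (i). Statement (ii) follows with $V=\sum_{j\notin S}V_j$ and $\eta$ small enough. $\blacksquare$

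\end{document}
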